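# Near-Optimal Batch Scheduling of Vote-Based Transactions in Blockchain Sharding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharded blockchain commits a transaction by collecting votes from the shards that it accesses and then confirming the outcome to them. We study the makespan of this process for a batch of $N$ transactions on a synchronous network of $s$ shards that hold $m$ objects. Each transaction needs exclusive access to at most $k$ objects, all within distance $d$ of its home shard. For one object per shard, the best previous approximation ratio was $O(d\min\{k,\sqrt s\})$. First, we give a centralized scheduler with ratio $O(k)$ on every shard graph, measured against the best vote-based schedule. Next, we improve the ratio to $O(\mathcal A)$, where
$$\mathcal A=\min\{k,\ \sqrt{md},\ m^{2/3}\}.$$
We then give a leaderless randomized scheduler with expected ratio $O(\mathcal A+\log(sN))$, counting all communication. Finally, we prove two lower bounds. With at most one object per shard and with $k$ and $d$ bounded by fixed powers of $s$, the exponent of the centralized ratio is optimal unless P = NP. In terms of $s$ alone, this exponent is $2/3$. Moreover, every distributed vote-based scheduler has ratio $\Omega(\log s/\log\log s)$, even for $k=2$. Our scheduler matches this bound for constant $k$ and polynomially many transactions.

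*Index Terms:* blockchain sharding, transaction scheduling, batch scheduling, approximation algorithms.

## I. Introduction

Sharding raises the throughput of a blockchain by assigning its accounts (objects) to separate groups of nodes, called shards. The price is paid by transactions that span several shards. Such a transaction starts at its *home shard*, which sends subtransactions to the *destination shards* holding its objects. Each destination shard votes on its part and waits for the common outcome. While it waits, no conflicting transaction can use the object.

Adhikari, Busch, and Popovic [1] studied how to schedule a batch of such transactions on a weighted shard graph $G_s$. Their main theorem is an $O(kd)$ approximation to the optimal makespan. Here $k$ bounds the number of objects of a transaction, and $d$ is the largest distance from a home shard to a destination shard. Their distributed scheduler loses a further factor $O(\log d\log s)$. Later work [2] replaced $k$ by $\min\{k,\sqrt s\}$. However, it removed the factor $d$ only in a different model, where a leader fetches the account values and evaluates the transactions itself.

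We remove the factor $d$ while keeping the voting procedure, and we determine the best polynomial-time ratio up to an arbitrarily small loss in the exponent. The starting point is that a transaction needs each object only for one round trip between that object and the shard that counts the votes. We therefore schedule a separate time interval on each object, in place of one color for the whole transaction.

All our results concern a fixed batch, synchronous communication, and exclusive accesses. We use two benchmarks, defined in Section III. The first, $\mathrm{OPT}_h$, is the optimal makespan when home shards count the votes, as in [1]. The second, $\mathrm{OPT}\le \mathrm{OPT}_h$, is the optimal makespan over all ways of exchanging votes. As in [1], centralized bounds omit the time to collect the batch and announce the schedule. Our distributed bounds include all communication.

| General shard graph | Centralized scheduler | Distributed scheduler |
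|---|---|---|
| [1] | $O(kd)$ | $O(kd\log d\log s)$ |
| [2], stateless model | $O(d\min\{k,\sqrt s\})$ | $O(d\log^2 s\cdot\min\{k,\sqrt s\})$ |
| **This paper** | $O(\mathcal A)$ | $O(\mathcal A+\log s)$ randomized; $O(\mathcal A\log s)$ deterministic |

**Table I.** Approximation ratios of vote-based schedulers when each shard has at most one object and one transaction. In this case $\mathcal A\le\min\{k,\sqrt{sd},s^{2/3}\}$.

### A. Contributions

Table I compares our bounds with earlier ones. The results are as follows.

- **Centralized Scheduler:** On every shard graph we obtain makespan at most $(2k+2)\mathrm{OPT}_h$ with home shards counting the votes. If a destination shard may count them, we obtain at most $(4k+3)\mathrm{OPT}$ (Theorem 1).

- **Centralized Scheduler with Buckets:** Our main result is a polynomial-time $O(\mathcal A)$ approximation for both benchmarks (Theorem 2). In the setting of Table I, this is smaller than the previous bound by a factor of at least $\sqrt d$, and by a factor of $d$ when $k\le\sqrt s$.

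- **Distributed Scheduler:** Without a leader and without knowledge of $k$, $d$, or $N$, we obtain expected ratio $O(\mathcal A+\log(sN))$ (Theorem 3). Thus, the cost of distribution becomes additive. A deterministic variant has ratio $O(\mathcal A\log s)$ (Theorem 4).

- **Limits of Scheduling:** In the setting of Table I, with $k$ and $d$ bounded by fixed powers of $s$, improving the exponent in Theorem 2 is NP-hard (Theorem 5). Against $\mathrm{OPT}$, every distributed scheduler has ratio $\Omega(\log s/\log\log s)$ (Theorem 6). This is tight for constant $k$ and $N\le s^{O(1)}$.

**Paper Organization:** Section II reviews earlier work, and Section III fixes the model. Sections IV and V give the centralized schedulers, and Section VI gives the distributed ones. Section VII proves the lower bounds. Section VIII concludes.

## II. Related Work

Vote-based commitment is used in sharding protocols such as ByShard [3]. Its batch scheduling was analyzed in [1], which also gives ratios $O(k\log s)$ for hypercubes and $O(k\sqrt d\log D)$ for lines of diameter $D$. Stability under adversarial arrivals is studied in [4], [5]. The idea of treating transactions with more than $\sqrt s$ objects separately comes from this line of work.

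The closest later work is [2]. It allows online arrivals and partial synchrony, which we do not consider. Its *stateless* schedulers exchange votes, and Table I lists their bounds. Its *stateful* schedulers move account values to leaders. They have ratios $O(\min\{k,\sqrt s\})$ with one leader and $O(\log s\cdot\min\{k,\sqrt s\}+\log^2s)$ with many. A stateful execution can be shorter than every vote-based one, so our new ratios are not claimed against it. The same paper proves NP-hardness of the ratio $(\min\{k,\sqrt s\})^{1-\epsilon}$. We show that for vote-based schedules on weighted graphs the true exponent of $s$ is $2/3$.

Two mechanisms that we use come from database systems. GeoTP [6] delays subtransactions on nearby servers to shorten their lock times. Chiller [7] lets the server with the contended records take the commit decision. Our contribution is to schedule a whole batch with these mechanisms and with worst-case guarantees.

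We also rely on several classical techniques. Section IV uses the smallest-last order [8] with weighted separation constraints, which are familiar from channel assignment [9]. The anchors in Section V are selected by a greedy rule of the kind used in facility location [10]. Section VI averages local solutions of a linear program, an idea from [11]. Its redrawing step is in the spirit of resampling algorithms [12] and of coloring along an orientation [13]. Theorem 6 adapts Linial's high-girth argument [14].

## III. Technical Preliminaries

**Blockchain Sharding Model.** We follow [1]. Each of the $s$ shards runs Byzantine consensus internally and acts as one reliable party. Time consists of rounds $0,1,2,\dots$ A message from shard $y$ to shard $z$ takes $\operatorname{dist}(y,z)$ rounds, where $\operatorname{dist}$ is the integer shortest-path metric of $G_s$. A shard may answer a message in the round in which it arrives. Message sizes and link capacities are unrestricted.

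There are $m$ objects, each stored at a fixed shard. Inside $\operatorname{dist}$, an object stands for its shard. If conflicts are defined per shard, as in [2], each shard counts as one object and $m\le s$. Logarithms are base 2 unless indicated.

**Transactions and Subtransactions.** The batch $\mathcal T$ has $N$ transactions with distinct identifiers. A transaction $T$ has a home shard $S(T)$ and a nonempty set $O(T)$ of at most $k$ objects. We let $d=\max_{T,\,o\in O(T)}\operatorname{dist}(S(T),o)$ and assume $d\ge1$. We let $l$ be the largest number of transactions that access one object. As in the analysis of [1], any two transactions with a common object conflict.

**Definition 1 (Voting Schedule).** A *voting schedule* assigns to each $T$ and each $o\in O(T)$ an interval of rounds $[a_{T,o},b_{T,o}]$, called a *hold*. The shard of $o$ votes in round $a_{T,o}$ and commits or aborts in round $b_{T,o}$. We require:

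- **(V1)** $a_{T,o}\ge\operatorname{dist}(S(T),o)$, so the subtransaction can arrive before the vote.
- **(V2)** $b_{T,o}\ge a_{T,o'}+\operatorname{dist}(o',o)$ for all $o,o'\in O(T)$, so every vote can influence the outcome at $o$.
- **(V3)** Holds on the same object are disjoint.

The *makespan* is $1+\max b_{T,o}$, and $\mathrm{OPT}$ is its minimum. A *home schedule* is a voting schedule in which every $T$ has a round $t_T$ such that
$$a_{T,o}+\operatorname{dist}(o,S(T))\le t_T\le b_{T,o}-\operatorname{dist}(S(T),o)\quad\text{for all }o\in O(T).$$
The minimum makespan of a home schedule is $\mathrm{OPT}_h$.

By (V2), the round $\tau_T=\max_o a_{T,o}$ lies in every hold of $T$. Hence every object serves its transactions in order of $\tau_T$, and the execution is serializable.

The schedulers of [1] produce home schedules. The line-graph analysis there [1, Lemma 7] also charges conflicting transactions for their distances one after another. The general-graph analysis uses only the weaker lower bound $l$, against which a factor $d$ is unavoidable. Indeed, $l$ transactions on the same two objects at distance $d$ need at least $ld$ rounds in every voting schedule. Removing the factor $d$ therefore requires a better lower bound as well as a better scheduler.

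**Coordinators and Plans.** Our schedulers give each $T$ a *coordinator* $c(T)$, which is its home shard or one of its destination shards. They also give it a *decision round* $t_T$. Define
$$r_{T,o}=\operatorname{dist}(c(T),o)\le 2d,\qquad p_{T,o}=2r_{T,o}+1,\qquad L=\max_o\sum_{T:\,o\in O(T)}p_{T,o}.$$
The hold of $T$ on $o$ is $[t_T-r_{T,o},\,t_T+r_{T,o}]$. It has $p_{T,o}$ rounds, and (V2) follows from the triangle inequality. We call $L$ the *load*. Note that $l\le L\le 5dl$.

The holds of $T$ and $T'$ on $o$ overlap exactly when $|t_T-t_{T'}|\le r_{T,o}+r_{T',o}$. For fixed $t_{T'}$, the number of values of $t_T$ that cause this overlap is therefore
$$p_{T,o}+p_{T',o}-1. \tag{1}$$

A *plan* is a choice of decision rounds that satisfies (V3). Its *span* is the number of rounds from the start of its first hold to the end of its last. Shifting a plan to start in round $d$ gives a voting schedule whose makespan is $d$ plus the span.

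## IV. Centralized Scheduler

Each of our schedulers has two modes. In *home mode* we set $c(T)=S(T)$, and the benchmark is $\mathrm{OPT}^*=\mathrm{OPT}_h$. In *delegated mode* the benchmark is $\mathrm{OPT}^*=\mathrm{OPT}$. We then choose coordinators with the linear program that minimizes $\Lambda$ subject to
$$x_{T,o}+x_{T,o'}\ge 2\operatorname{dist}(o,o')\qquad\text{for all }T\text{ and }o,o'\in O(T), \tag{2}$$
$$\sum_{T:\,o\in O(T)}(x_{T,o}+1)\le\Lambda\qquad\text{for all }o. \tag{3}$$
The case $o=o'$ of (2) gives $x\ge0$. Let $\Lambda^*$ be the optimal value.

To *round* a vector $x$ that satisfies (2), let $c(T)$ be the shard of an object $o^*\in O(T)$ that minimizes $x_{T,o^*}$. Then $2x_{T,o}\ge x_{T,o}+x_{T,o^*}\ge 2r_{T,o}$, so
$$p_{T,o}\le 2(x_{T,o}+1). \tag{4}$$

For $T\ne T'$, let $w(T,T')$ be the maximum of $p_{T,o}+p_{T',o}$ over their common objects. It is $0$ if they have no common object. For a set $U$ of transactions, let $W(U)$ be the sum of $w(T,T')$ over ordered pairs of distinct members of $U$.

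> **Algorithm 1: CentralizedScheduler**
>
> *Phase 1: planning at the leader.*
> 1. Choose the coordinators. In delegated mode, round an optimal solution of (2)–(3).
> 2. Compute Greedy($\mathcal T$), and shift the plan to start in round $d$.
>
> *Phase 2: voting and confirming, for each $T$.*
>
> 3. In round $0$, the home shard sends out the subtransactions.
> 4. In round $t_T-r_{T,o}$, the shard of $o$ sends its vote to $c(T)$.
> 5. In round $t_T$, the coordinator sends the outcome to the destination shards.
> 6. In round $t_T+r_{T,o}$, the shard of $o$ commits or aborts.
>
> *Procedure* Greedy($B$).
> - Start with $U=B$. Until $U$ is empty, remove a $T\in U$ that minimizes $\sum_{T'\in U\setminus\{T\}}w(T,T')$.
> - In reverse order of removal, give each $T$ the least integer $t_T\ge0$ for which its holds overlap no hold placed earlier.

**Example 1.** Take $d$ transactions whose homes are at distance 1 from a common object. Each also has a private object at distance $d$. They conflict pairwise and fall in the same distance bucket of [1], so both centralized schedulers of [1] take $\Omega(d^2)$ rounds. In home mode we have $k=2$ and $L=3d$. By Lemma 4 below, Algorithm 1 finishes within $16d$ rounds.

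### A. Analysis for General Graph

**Lemma 1 (Lower Bound).** We have $\mathrm{OPT}\ge\max\{d,\Lambda^*\}$. Moreover, $L\le\mathrm{OPT}_h$ in home mode, and $L\le2\,\mathrm{OPT}$ in delegated mode.

*Proof.* Condition (V1) gives $\mathrm{OPT}\ge d$. Take an optimal voting schedule and set $x_{T,o}=b_{T,o}-a_{T,o}$. Adding (V2) for $(o,o')$ and for $(o',o)$ gives (2). Condition (V3) gives (3) with $\Lambda=\mathrm{OPT}$. Hence $\Lambda^*\le\mathrm{OPT}$, and (4) gives $L\le 2\,\mathrm{OPT}$ in delegated mode.

In a home schedule, the hold of $T$ on $o$ has at least $2\operatorname{dist}(S(T),o)+1$ rounds. Condition (V3) then gives $L\le\mathrm{OPT}_h$ in home mode. ∎

The same bounds on $L$ hold when coordinators are chosen for a subset of the batch, since deleting transactions cannot increase either optimum.

One long hold may conflict with many short holds, so a single transaction can have a very large total weight $w$. The next two lemmas show that only the average weight matters, and that the average is small.

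**Lemma 2.** If $W(U)\le\lambda|U|$ for every $U\subseteq B$, then Greedy($B$) returns a plan of span at most $\lambda+L$.

*Proof.* When $T$ is removed from $U$, its total weight to the rest of $U$ is at most the average $W(U)/|U|\le\lambda$. The rest of $U$ is exactly the set of transactions placed before $T$.

For such a transaction $T'$, the values of $t_T$ excluded by the common objects form nested intervals centered at $t_{T'}$. By (1), their union has at most $w(T,T')$ values. Hence $0\le t_T\le\lambda$. If $r$ is the largest radius $r_{T,o}$, the span is at most $\lambda+2r+1\le\lambda+L$. ∎

**Lemma 3.** Suppose that each $T\in U$ marks a set $Q(T)\subseteq O(T)$ of at most $j$ objects. Then, summing over ordered pairs,
$$\sum_{T\ne T'\in U}\ \sum_{o\in Q(T)\cap Q(T')}(p_{T,o}+p_{T',o})\le 2jL|U|.$$

*Proof.* Let $n_o$ transactions mark $o$. The length $p_{T,o}$ of each of them appears $2(n_o-1)$ times in the sum. Thus $o$ contributes at most $2n_oL$. Finally, $\sum_o n_o\le j|U|$. ∎

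**Lemma 4 (Upper Bound).** If every transaction in $B$ has at most $j$ objects, then Greedy($B$) has span at most $(2j+1)L$.

*Proof.* Lemma 3 with $Q(T)=O(T)$ gives $W(U)\le 2jL|U|$ for all $U\subseteq B$. Apply Lemma 2. ∎

**Theorem 1.** On every shard graph, Algorithm 1 runs in polynomial time. In home mode it returns a home schedule of makespan at most $(2k+2)\mathrm{OPT}_h$. In delegated mode it returns a voting schedule of makespan at most $(4k+3)\mathrm{OPT}$.

*Proof.* The linear program has polynomial size, and each $t_T$ is found by sorting at most $N$ excluded intervals. By Lemma 4, the makespan is at most $d+(2k+1)L$. Apply Lemma 1. ∎

**Corollary 1.** The ratio is $O(k)$ in every special case considered in [1]: hypercubes, butterflies, grids, lines, and general graphs with random accesses.

## V. Centralized Scheduler with Buckets

We now improve the ratio for large $k$. The buckets in [1] group transactions by how far they reach. Our buckets group them by where their nearest objects lie.

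Fix integers $K\ge1$ and $1\le q\le\lceil K/2\rceil$. A transaction is *wide* if it has more than $K$ objects. The *rim* of a wide transaction $T$ consists of the $q-1$ objects of $O(T)$ farthest from $c(T)$. The remaining objects form its *core*, which has more than $K/2$ objects. Let $\rho_T$ be the largest $p_{T,o}$ over the core, and write $\rho(B)=\sum_{T\in B}\rho_T$. All ties are broken by identifiers.

> **Algorithm 2: SchedulerWithBuckets**
> 1. Choose the coordinators as in Algorithm 1.
> 2. For each $K\in\{1,\dots,k\}$ and $q\in\{1,\dots,\lceil K/2\rceil\}$, build a plan as follows.
>    - Put all transactions that are not wide in bucket $B_0$.
>    - Scan the wide transactions in nondecreasing order of $\rho_T$. If the core of $T$ meets the core of an existing *anchor*, add $T$ to the bucket of one such anchor. Otherwise, make $T$ an anchor and put it in a new bucket.
>    - Run Greedy on each bucket, and place the resulting plans one after another.
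> 3. Keep a plan of least span, and execute it as in Algorithm 1.

### A. Analysis for General Graph with Buckets

The lower bound is again Lemma 1. For the upper bound, the triangle inequality keeps the coordinators in one bucket close together. As a result, a hold that is long compared with the values $\rho_T$ can meet only rim holds of the same bucket.

**Lemma 5.** For a bucket $B$ of wide transactions, Greedy($B$) has span at most $8\rho(B)+2qL$.

*Proof.* Let $T^*$ be the anchor of $B$. Every $T\in B$ shares a core object with $T^*$ and has $\rho_{T^*}\le\rho_T$. Hence
$$\operatorname{dist}(c(T),c(T^*))\le(\rho_T+\rho_{T^*})/2\le\rho_T.$$
It follows that $\operatorname{dist}(c(T),c(T'))\le\rho_T+\rho_{T'}$ for all $T,T'\in B$.

Suppose that a common object $o$ of $T$ and $T'$ lies in the core of one of them, say $T'$. Then $p_{T',o}\le\rho_{T'}$ and $p_{T,o}\le p_{T',o}+2(\rho_T+\rho_{T'})$. Thus $p_{T,o}+p_{T',o}\le4(\rho_T+\rho_{T'})$. Every other common object lies in both rims. Therefore
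$$w(T,T')\le4(\rho_T+\rho_{T'})+\sum_{o\in\operatorname{rim}(T)\cap\operatorname{rim}(T')}(p_{T,o}+p_{T',o}).$$
Sum this over the ordered pairs of any $U\subseteq B$, and apply Lemma 3 to the rims. We get
$$W(U)\le\big(8\rho(B)+2(q-1)L\big)|U|.$$
Lemma 2 completes the proof. ∎

**Lemma 6 (Upper Bound).** The plan for the pair $(K,q)$ has span at most
$$(2K+1)L+\frac{4mq}{K}L+8\min\Big\{\frac{mL}{q},\ \frac{5dlm}{K}\Big\}.$$

*Proof.* By Lemma 4, bucket $B_0$ contributes at most $(2K+1)L$. The cores of the anchors are disjoint, so there are at most $2m/K$ other buckets. By Lemma 5, they contribute at most $(2m/K)\,2qL+8R$, where $R$ is the sum of $\rho_T$ over all wide transactions.

Each wide $T$ has at least $q$ holds of length at least $\rho_T$. All holds together have length at most $mL$. Hence $R\le mL/q$. Also, there are at most $lm/K$ wide transactions, and each has $\rho_T\le4d+1\le5d$. Hence $R\le5dlm/K$. ∎

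**Theorem 2 (Approximation).** Let $\mathcal A=\min\{k,\sqrt{md},m^{2/3}\}$. For any choice of coordinators, the plan kept by Algorithm 2 has span at most $49\mathcal AL$. Consequently, on every shard graph and in both modes, Algorithm 2 runs in polynomial time and has makespan $O(\mathcal A)\cdot\mathrm{OPT}^*$.

*Proof.* Every $K\ge k$ gives the same plan, because no transaction is wide. So we may use any $K\ge1$ in the analysis. We consider three choices.

(i) For $K=k$, Lemma 4 gives span at most $3kL$.

(ii) For $K=\lceil\sqrt{md}\,\rceil$ and $q=1$, Lemma 6 and $l\le L$ give span at most $(5+4+40)\sqrt{md}\,L$.

(iii) For $q=\lceil m^{1/3}\rceil$ and $K=2q^2$, Lemma 6 gives span at most
$$\Big(4q^2+1+\frac{2m}{q}+\frac{8m}{q}\Big)L\le27m^{2/3}L.$$

The makespan is therefore at most $d+49\mathcal AL$, and Lemma 1 gives the ratio. The algorithm tries at most $k^2$ pairs, each in polynomial time. ∎

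Taking $K=\lceil\sqrt m\,\rceil$ and $q=1$, together with case (i) and $L\le5dl$, also gives makespan $O(dl\min\{k,\sqrt m\})$. Thus, Algorithm 2 retains the earlier guarantee relative to the lower bound $l$.

## VI. Distributed Scheduler

Each shard now knows only $G_s$, the placement of the objects, and its own transactions. The makespan counts every round from the start.

### A. Distributed Scheduling Algorithm

The algorithm runs in epochs $M=1,2,4,\dots$, and epoch $M$ lasts $16M$ rounds. A transaction is *active* in epoch $M$ if it has not been executed and all its objects are within distance $M$ of its home. It is *small* if it has at most $\sqrt m$ objects, and *large* otherwise. For shards $y$ and $z$, define
$$\sigma=\lceil\log 2s\rceil,\qquad f(z,y)=2^{-\lfloor\sigma\operatorname{dist}(z,y)/M\rfloor}.$$

> **Algorithm 3: DistributedScheduler (epoch $M$, active transactions only)**
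>
> *Phase 1: coordinators ($2M$ rounds).* The home of $T$ sends $T$ to all shards within distance $M$. In home mode, nothing more is done. In delegated mode, each shard $y$ solves (2)–(3) for the transactions it received. It returns the values $x^y_{T,o}$ to their homes. The home of $T$ then rounds the average
> $$\bar x_{T,o}=\sum_{y:\ \operatorname{dist}(S(T),y)\le M}\omega_T(y)\,x^y_{T,o},$$
> where the weights $\omega_T(y)$ are proportional to $f(S(T),y)$ and sum to 1.
>
> *Phase 2: decision rounds ($M$ rounds).*
> - **Small transactions.** In iteration 0, the home draws $t_T$ uniformly from $\{0,\dots,M-1\}$. In each later iteration, it sends its current holds to the destination shards. The shard of $o$ waits for that iteration's holds from all small transactions on $o$. It replies *redraw* to $T$ if the hold of $T$ overlaps another hold that is at least as long, and *keep* otherwise. After all replies arrive, the home draws a fresh $t_T$ if any reply is *redraw*. It then starts the next iteration, starting at most one per round, until the phase ends.
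> - **Large transactions.** The home sends $T$ and $c(T)$ to all shards within distance $M$. At the end of the phase, it finds the component of $T$ in the conflict graph of the large transactions it received. It computes the plan of Algorithm 2 for this component with the given coordinators, shifted to start in round 0. If $t_T<M$, it adds $5M$ to $t_T$. Otherwise, $T$ waits for the next epoch.
>
> *Phase 3: validation ($3M$ rounds).* The homes propose their holds. A destination shard approves a hold if it overlaps no other proposed hold on the same object. Each home tells its destination shards whether all its holds were approved.
>
> *Phase 4: execution ($10M$ rounds).* Each fully approved $T$ votes and confirms as in Algorithm 1. Its decision round is $2M+t_T$, counted from the start of the phase.

Active transactions have $r_{T,o}\le2M$. Before the shift in Phase 4, the holds of small transactions thus lie in $[-2M,3M-1]$, and those of large transactions lie in $[3M,8M-1]$. The two kinds never overlap, and all holds fit in Phase 4. Phase 3 enforces (V3) for every outcome of the random choices.

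### B. Analysis of the Distributed Scheduler

Fix an epoch with $M\ge d$, and condition on all earlier epochs. Every remaining transaction is active. Let $L$ be their load under the coordinators of Phase 1. In home mode, $L\le\mathrm{OPT}_h$ by Lemma 1.

**Lemma 7.** In delegated mode, $L\le4\eta^2\,\mathrm{OPT}$, where $\eta=2^{\lceil\sigma d/M\rceil}$.

*Proof.* Let $F(z)=\sum_yf(z,y)$, summed over all shards. We have $F(z)\ge f(z,z)=1$. Each shard farther than $M$ from $z$ contributes at most $1/(2s)$. Hence the shards within distance $M$ contribute at least $F(z)/2$.

For $o\in O(T)$, the values $f(S(T),y)$ and $f(o,y)$ differ by a factor of at most $\eta$, for every $y$. Therefore
$$\omega_T(y)\le\frac{2f(S(T),y)}{F(S(T))}\le2\eta^2\,\frac{f(o,y)}{F(o)}.$$
The last expression does not depend on $T$. Each local program has value at most $\Lambda^*\le\mathrm{OPT}$. Exchanging the sums over $T$ and $y$ gives
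$$\sum_{T:\,o\in O(T)}(\bar x_{T,o}+1)\le2\eta^2\sum_y\frac{f(o,y)}{F(o)}\,\mathrm{OPT}=2\eta^2\,\mathrm{OPT}.$$
For each $T$, the values $\bar x_{T,o}$ are a convex combination of solutions of (2), so they satisfy (2). Now apply (4). ∎

**Lemma 8.** The probability that some two small transactions have overlapping holds after Phase 2 is at most $N(4\mathcal AL/M)^{\lfloor M/(2d)\rfloor}$.

*Proof.* First let the iterations continue forever. Let $X_i$ be the set of transactions that draw in iteration $i$, and let $\pi_i=\max_T\Pr[T\in X_i]$.

Suppose $T\in X_{i+1}$. Then, after iteration $i$, its hold on some $o$ overlaps the hold of some $T'$ with $p_{T',o}\ge p_{T,o}$. At least one of $T$ and $T'$ belongs to $X_i$. For $i=0$ this is immediate. For $i\ge1$, if neither had drawn, the same overlap would have existed before iteration $i$ and would have forced $T$ to draw.

The set $X_i$ is determined by the draws before iteration $i$. Condition on these draws, and suppose that $T$ or $T'$ is in $X_i$. By (1), the fresh draws produce this overlap with probability at most $2p_{T',o}/M$. A small transaction has at most $\min\{k,\sqrt m\}\le\mathcal A$ objects. A union bound gives
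$$\Pr[T\in X_{i+1}]\le\sum_{o\in O(T)}\ \sum_{T':\,o\in O(T')}2\pi_i\cdot\frac{2p_{T',o}}{M}\le\frac{4\mathcal AL}{M}\,\pi_i.$$
Hence $\pi_i\le(4\mathcal AL/M)^i$.

By induction, every home completes iteration $i$ within $2di$ rounds of the start of the phase. So all homes complete iteration $I=\lfloor M/(2d)\rfloor$. If $X_I$ is empty, then no holds overlap and no value changes afterwards. Finally, $\Pr[X_I\ne\emptyset]\le N\pi_I$. ∎

**Lemma 9.** If $M\ge\max\{4\mathcal Ad,\,49\mathcal AL\}$, then all large transactions are executed in this epoch.

*Proof.* If a large transaction exists, then $k>\sqrt m$, and so $\mathcal A\ge\sqrt m$. Consider a shortest path in the conflict graph of the large transactions. Its transactions at even positions have pairwise disjoint object sets, each of size more than $\sqrt m$. Hence the path has fewer than $2\sqrt m$ edges.

The homes of conflicting transactions are within distance $2d$. Thus all homes in a component are within distance $4d\sqrt m\le M$ of each other. They all learn the whole component and compute the same plan. By Theorem 2, its span is at most $49\mathcal AL\le M$, so no transaction waits. Different components share no object, so all their holds are approved. ∎

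**Theorem 3.** In both modes, Algorithm 3 produces a voting schedule with probability 1. Let $\Phi=4sN$. For every $\beta\ge2$, its makespan is
$$O(\beta\mathcal A+\log_\beta\Phi)\cdot\mathrm{OPT}^*$$
in expectation, and also with probability at least $1-1/\Phi$. In particular, its ratio is $O(\mathcal A+\log(sN))$.

*Proof.* Let $M_0=800(\beta\mathcal A+\log_\beta\Phi)\,\mathrm{OPT}^*$, and consider an epoch $M\ge M_0$. Since $\sigma\le\log\Phi$ and $d\le\mathrm{OPT}^*$, we have $\sigma d/M\le(\log\beta)/4$. Thus $\eta\le2\beta^{1/4}$. By Lemmas 1 and 7, $L\le16\sqrt\beta\,\mathrm{OPT}^*$ in both modes.

Since $49\cdot16<800$, Lemma 9 applies. Moreover,
$$\frac{4\mathcal AL}{M}\le\beta^{-1/2},\qquad\Big\lfloor\frac M{2d}\Big\rfloor\ge\frac M{4d}\ge200\,\frac M{M_0}\log_\beta\Phi.$$
By Lemma 8, some transaction remains after this epoch with probability at most $N\Phi^{-100M/M_0}\le\Phi^{-M/M_0}$.

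Let $M_1<2M_0$ be the first epoch with $M_1\ge M_0$. The epochs up to $2^jM_1$ take fewer than $32\cdot2^jM_1$ rounds in total. So the makespan is at most $32M_1$ with probability at least $1-1/\Phi$. Its expectation is at most
$$32M_1\Big(1+\sum_{j\ge0}2^{j+1}\Phi^{-2^j}\Big)=O(M_0).$$
The last claim is the case $\beta=2$. ∎

The algorithm does not use $\beta$. Taking $\beta=\max\{2,(\log s)^{1/4}\}$ in the analysis gives the following.

**Corollary 2.** If $k\le\sqrt{\log s}$ and $N\le s^{O(1)}$, then Algorithm 3 has expected ratio $O(\log s/\log\log s)$.

### C. Invocation of the Centralized Scheduler in Clusters

A deterministic scheduler follows from the sparse covers of [15], in the form used in [1, Section VI-A]. For each $j\ge0$, there are $H_2=O(\log s)$ partitions of the shards into clusters of diameter $O(2^j\log s)$. Every ball of radius $2^j-1$ lies in a cluster of one of these partitions.

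**Theorem 4.** In both modes, there is a deterministic distributed scheduler with makespan $O(\mathcal A\log s)\cdot\mathrm{OPT}^*$.

*Proof.* We use epochs $j=0,1,2,\dots$ In epoch $j$, consider each remaining transaction whose objects lie in the ball of radius $2^j-1$ around its home. The home sends it to the leader of one cluster that contains this ball. All leaders run Algorithm 2 in parallel. A leader announces its plan to the shards involved if the span is at most $2^j$, and discards it otherwise.

The epoch ends with $H_2$ slots of $2^j$ rounds, one per partition, in which the announced plans are executed. Clusters of one partition share no object, so (V3) holds. The epoch takes $O(2^j\log s)$ rounds. By Lemma 1 and Theorem 2, no transaction remains once $2^j>98\mathcal A\,\mathrm{OPT}^*$. Summing the epoch lengths gives the bound. ∎

## VII. Limits of Scheduling

### A. Hardness of Approximation

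The reduction below uses distances to let one object represent many edges of a graph. This is what raises the exponent from $1/2$ to $2/3$.

**Lemma 10.** Let $H$ be a graph with $\nu\ge2$ vertices and chromatic number $\chi$. Let $d$ and $g$ be integers with $1\le g\le\min\{d,\sqrt\nu\}$. In polynomial time we can build an instance with distance parameter $d$, with $k\le3\nu$, and with at most $2\nu^2/g$ shards. Each shard has at most one object and one transaction, and:

(a) $\mathrm{OPT}_h\le6d\chi$;

(b) any voting schedule of makespan $\mu$ yields, in polynomial time, a proper coloring of $H$ with at most $\mu/d$ colors.

*Proof.* Split the vertices into groups $V_1,\dots,V_h$ of size at most $g$, where $h=\lceil\nu/g\rceil\ge2$. The shards lie in zones $Z_1,\dots,Z_h,Z',Z''$. Distinct shards are at distance 1 within a zone and at distance $d$ otherwise. This is a metric.

Each vertex $v\in V_i$ has a transaction $T_v$ with its own home shard in $Z_i$. We create the following objects, each in a new shard.

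- For each vertex $v$ and each $j$ with $v\notin V_j$, there is an object $o(v,j)$ in $Z_j$. It is accessed by $T_v$, and by $T_u$ for every neighbor $u\in V_j$ of $v$.
- For each edge $uv$ inside a group, there is one object in $Z'$ and one in $Z''$. Both are accessed by exactly $T_u$ and $T_v$.

The number of shards is at most
$$\nu+\nu(h-1)+\nu(g-1)\le\nu(\nu/g+g)\le2\nu^2/g.$$
Each transaction has at most $(h-1)+2(\nu-1)\le3\nu$ objects, and at least one of them is at distance $d$ from its home.

The construction has two properties. First, if $u$ and $v$ are adjacent, then $T_u$ and $T_v$ share two objects in different zones. For $v\in V_i$ and $u\in V_j$ with $i\ne j$, these are $o(v,j)$ and $o(u,i)$. Second, suppose that $u$ and $v$ are nonadjacent and their transactions share an object. Then $u$ and $v$ are in the same group, and that object is at distance 1 from both homes.

(a) Let $\varphi$ be a proper coloring with colors $0,\dots,\chi-1$. Number the vertices in each group by distinct values $\iota(v)\in\{0,\dots,g-1\}$. Use the homes as coordinators, and set
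$$t_{T_v}=2d+6d\,\varphi(v)+3\iota(v).$$
All radii are at most $d$, so (V1) holds. Decision rounds of different colors differ by at least $6d-3(g-1)>2d$, so their holds are disjoint. By the second property, two transactions of the same color with a common object have radius 1 there, and their decision rounds differ by at least 3. Hence (V3) holds. The makespan is at most $2d+6d(\chi-1)+3(g-1)+d+1\le6d\chi$.

(b) Let $\tau_v$ be the round of the last vote of $T_v$. By (V1), $d\le\tau_v<\mu$. Let $u$ and $v$ be adjacent, with $\tau_v\le\tau_u$. Fix an object at which $T_v$ votes in round $\tau_v$. By the first property, some common object $o$ of $T_u$ and $T_v$ lies in a different zone from it.

By (V2), the hold of $T_v$ on $o$ contains $[\tau_v,\tau_v+d]$, and the hold of $T_u$ on $o$ contains $\tau_u$. Thus $\tau_u>\tau_v+d$. So $v\mapsto\lfloor\tau_v/d\rfloor$ is a proper coloring with colors in $\{1,\dots,\lfloor\mu/d\rfloor\}$. ∎

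**Theorem 5.** Fix rationals $0<\kappa\le1$, $\theta\ge0$, and $0<\epsilon<1$. Let
$$\gamma=\min\Big\{\kappa,\ \frac{1+\theta}2,\ \frac23\Big\}.$$
Consider the instances with at most one object and one transaction per shard, $k\le s^\kappa$, and $d\le s^\theta$. Algorithm 2 has ratio $O(s^\gamma)$ on them. Unless P = NP, no polynomial-time algorithm finds, on all of them, a voting schedule of makespan at most $s^{\gamma(1-\epsilon)}\mathrm{OPT}_h$. The same holds with $\mathrm{OPT}$ in place of $\mathrm{OPT}_h$.

*Proof.* The upper bound follows from Theorem 2, since $\mathcal A\le s^\gamma$. For the lower bound, we use Zuckerman's theorem [16]: for every $\epsilon'>0$, it is NP-hard to approximate the chromatic number of a $\nu$-vertex graph within $\nu^{1-\epsilon'}$.

Given such a graph, set
$$s=\lceil(4\nu)^{1/\gamma}\rceil,\qquad d=\lfloor s^\theta\rfloor,\qquad g=\min\{d,\lfloor\sqrt\nu\rfloor\},$$
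and apply Lemma 10. Then $k\le3\nu\le s^\kappa$. The number of shards is at most
$$\max\{4\nu^2s^{-\theta},\ 4\nu^{3/2}\}\le\max\{s^{2\gamma-\theta},\ s^{3\gamma/2}\}\le s.$$
Add idle shards in a new zone to reach exactly $s$.

By Lemma 10, a schedule of the stated makespan gives a coloring with at most $6s^{\gamma(1-\epsilon)}\chi=O(\nu^{1-\epsilon})\chi$ colors. For large $\nu$, this is at most $\nu^{1-\epsilon/2}\chi$, which implies P = NP. The last claim follows from $\mathrm{OPT}\le\mathrm{OPT}_h$. ∎

### B. Lower Bound for Distributed Schedulers

**Theorem 6.** For infinitely many $s$, there is a shard graph on which every distributed scheduler that produces voting schedules has expected makespan $\Omega(\log s/\log\log s)\cdot\mathrm{OPT}$ for some batch. This holds for $k=2$ and at most one object and one transaction per shard, even with shared randomness and unlimited local computation.

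*Proof.* Let $\Delta\ge4$ be a multiple of 4, and let $d=\Delta$. By [17], there is a connected $\Delta$-regular graph $H$ with girth at least $\Delta$ and $\Delta^{O(\Delta)}$ vertices. Create a shard for each vertex and each edge of $H$. Join each edge shard to its two endpoints by links of length $d$, and use shortest-path distances. Then $\Delta=\Omega(\log s/\log\log s)$. Each vertex shard holds one object.

First consider the batch in which each edge shard is the home of a transaction on its two endpoints. The endpoints are at distance $2d$. By (V2), the two values $b_{T,o}-a_{T,o}$ of a transaction sum to at least $4d$. So one of its holds is *long*, meaning that it has more than $2d$ rounds.

In every execution, a vertex has at least $\Delta/2$ long holds on average, and never more than $\Delta$. Hence at least a third of the vertices have at least $\Delta/4$ long holds. Some fixed vertex $v$ therefore has this property with probability at least $1/3$. Let $t=\Delta d/2$. By (V3), with probability at least $1/3$, shard $v$ does not finish its $\Delta$ subtransactions in the first $t$ rounds.

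This last event depends only on the random bits and on the transactions whose homes are within distance $t$ of $v$. Delete all other transactions. The new batch still contains the $\Delta$ transactions on $v$, so its expected makespan is at least $t/3=\Delta d/6$.

The remaining edges form a connected subgraph within $\Delta/4$ hops of $v$. By the girth bound, it is a tree. Root it at $v$, and number the child edges of each vertex by distinct values $i\in\{0,\dots,\Delta-1\}$. For child edge $i$ of a vertex at depth $j$, use that vertex as the coordinator, with decision round
$$3d+i+4d\,(j\bmod2).$$
At each vertex, the holds of the child edges are distinct single rounds. The hold of the parent edge has radius $2d$, and its center is at least $4d-(\Delta-1)>2d$ away from these rounds. All holds lie in $[d,10d-1]$. Thus $\mathrm{OPT}\le10d$, and the ratio is at least $\Delta/60$. ∎

By Corollary 2 and Theorem 6, the best distributed ratio against $\mathrm{OPT}$ is $\Theta(\log s/\log\log s)$ when $k\ge2$ is constant and the batch has polynomial size.

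## VIII. Conclusions

For synchronous batches with exclusive accesses, vote-based scheduling can be approximated within $O(\min\{k,\sqrt{md},m^{2/3}\})$ on every shard graph. The exponent is optimal in the polynomial regimes of Theorem 5, unless P = NP. A leaderless scheduler adds only a logarithmic term to this ratio.

Several questions remain. It would be useful to extend the bounds to shared reads, online arrivals, and links of bounded capacity. We also leave open whether the additive overhead can be achieved deterministically, and whether it can be reduced against $\mathrm{OPT}_h$, to which Theorem 6 does not apply.
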